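# A Quarter Law for Annotation Budgets in Instance-Dependent Complementary Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary multi-label learning (CMLL), an annotator marks some of the $K$ labels as irrelevant. A recent approach makes instance-dependent selection identifiable by modeling each label's marking probability as a product of two logistic functions. However, many protocols also impose a budget, so that the expected number $m$ of marked labels is the same for every instance. We ask which budgets the double-logistic model can keep. With non-constant factors and a representation whose support has interior, the feasible budgets are exactly the integers $0<m<K/2$. If the two weight vectors of each label are not rational multiples of one another, the only possible budget is $m=K/4$. This quarter law follows from a general theorem: a linear identity among products of sigmoids with rationally independent weights survives every change of temperature. We also characterize all linear relations among such products of two sigmoids, and show that label counts alone generically identify all $2K$ factors. Finally, a normalized likelihood accommodates budgets while retaining identifiability and consistency.

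## 1 Introduction

Complementary labels are a cheap form of supervision, because ruling a label out is often easier than confirming one (Ishida et al., 2017). Their number is commonly set by the protocol. An annotator supplies one per instance (Gao et al., 2023), or a set whose size is drawn from a fixed distribution (Feng et al., 2020). In both cases the expected count does not depend on the instance.

Which labels are chosen may depend on the instance. ID-CMLL (Anonymous, 2027) corrects this bias by fitting, separately for every label, the double-logistic model of positive-unlabeled learning (Gong et al., 2022; Furmańczyk et al., 2023). Each of these $K$ models is identifiable. However, a budget requires their sum to be constant, and to our knowledge nobody has asked whether this is possible. Existing rigidity results concern a single product of sigmoids, or sums and compositions of single sigmoids, and do not decide the question (Table 1).

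In this paper, we determine the feasible budgets. Our contributions are as follows.

- We prove that a budget $m$ is feasible exactly when it is an integer with $0<2m<K$. Moreover $4m=K+R_+-R_-$, where $R_\pm$ count the labels whose two weight vectors are positive or negative rational multiples of one another.
- We prove temperature invariance for products of any number of sigmoids. It extends the Kraft equality from decision trees to all exactly normalized products with rationally independent weights.
- We give a finite criterion for linear relations among such products of two sigmoids, and deduce identification from label counts.
- We give a normalized model that admits budgets, together with a consistent estimator.

**Table 1:** Rigidity results for sigmoid models. "Prod." indicates products of sigmoids, and "Sums" indicates sums over units or labels.

| Work | Prod. | Sums | Conclusion |
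|---|---|---|---|
| Sussmann (1992) | × | ✓ | Linear independence up to sign |
| Vlačić & Bölcskei (2021) | × | ✓ | Identifiability of deep networks |
| Furmańczyk et al. (2023); Anonymous (2027) | ✓ | × | One product determines its factors |
| This paper | ✓ | ✓ | Feasible sums, linear relations, identification from the sum |

## 2 Methodology

This section states the results. All proofs are in the appendices.

### 2.1 Problem Setup

An instance $\mathbf x$ has labels $\mathbf y\in\{0,1\}^K$ and complementary labels $\bar{\mathbf y}\in\{0,1\}^K$, with $\bar y_j\le 1-y_j$. Let $\eta_j(\mathbf x)=p(y_j=1\mid\mathbf x)$ and $e_j(\mathbf x)=p(\bar y_j=1\mid\mathbf x,y_j=0)$. Label $j$ is then marked with probability $q_j=(1-\eta_j)e_j$. We assume no independence across labels.

Fix a representation $Z=h(X)\in\mathbb R^d$, $d\ge1$, whose support contains a non-empty open set. A *form* is an affine function $a(\mathbf z)=\mathbf w^\top\mathbf z+c$, and $\mathbf w$ is its *slope*. Write $\sigma(t)=1/(1+e^{-t})$.

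**Assumption 2.1 (Double-Logistic Specification).** For each $j$ there are non-constant forms $a_j,b_j$ such that $1-\eta_j(X)=\sigma(a_j(Z))$ and $e_j(X)=\sigma(b_j(Z))$ almost surely.

The identification theorem of ID-CMLL (Theorem 2.9 there) assumes both this and our support condition. It also requires the two slopes of each label to be neither equal nor opposite. We call such a model *non-degenerate*.

**Definition 2.2 (Budget).** The annotator has budget $m$ if $\mathbb E[\sum_j\bar y_j\mid X]=m$ almost surely.

Under Assumption 2.1, continuity and analyticity turn a budget into the identity

$$\sum_{j=1}^K\sigma(a_j)\,\sigma(b_j)\equiv m\qquad\text{on }\mathbb R^d. \tag{1}$$

Conversely, every solution of Eq. (1) defines an annotator with budget $m$.

**Definition 2.3 (Resonance).** A list of forms is *non-resonant* if its slopes are linearly independent over $\mathbb Q$. Thus label $j$ is resonant when the slope of $b_j$ is a rational multiple of the slope of $a_j$. Let $R_+$ and $R_-$ count the labels for which this multiple is positive and negative, respectively.

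Non-parallel slopes are always non-resonant. The definition places no restriction on how forms of different labels are related.

### 2.2 Feasible Annotation Budgets

**Theorem 2.4 (Feasible Budgets).** *Eq. (1) has a solution in non-constant forms if and only if $m$ is an integer with $0<2m<K$. As $K$ varies, the fractions $m/K$ attained by non-degenerate solutions are exactly the rationals in $(0,1/2)$.*

For other budgets, neither more data nor another representation whose support has interior can make the label-wise fit consistent.

**Corollary 2.5 (Inconsistency).** *Suppose the annotator has a budget that is not an integer in $(0,K/2)$. Suppose every $\eta_j(X)$ and $e_j(X)$ takes values in $(0,1)$ and is not almost surely constant. Then, with the infimum over all forms,*

$$\inf\ \sum_{j=1}^K\mathbb E\Big[\big|1-\eta_j(X)-\sigma(a_j(Z))\big|+\big|e_j(X)-\sigma(b_j(Z))\big|\Big]>0 .$$

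### 2.3 Temperature Invariance and the Quarter Law

The constructions behind Theorem 2.4 use resonant labels. Without resonance, identities are much more rigid.

**Theorem 2.6 (Temperature Invariance).** *For finitely many $j$, let $(a_{j1},\dots,a_{jr_j})$ be a non-resonant list, where $r_j\ge0$ and an empty product equals $1$. Let $\gamma_j\in\mathbb R$. Then*

$$\sum_j\gamma_j\prod_{i=1}^{r_j}\sigma(a_{ji})\equiv0\quad\Longrightarrow\quad\sum_j\gamma_j\prod_{i=1}^{r_j}\sigma(\beta a_{ji})\equiv0\quad\text{for all }\beta\ge0. \tag{2}$$

The factor $\beta$ scales intercepts as well as slopes. The forms need not have a common zero, so Eq. (2) is not a change of variables.

**Corollary 2.7 (Kraft Equality and Quarter Law).** *Let $r_1,\dots,r_K\ge1$. Non-resonant lists of these lengths with $\sum_j\prod_i\sigma(a_{ji})\equiv m$ exist if and only if*

$$m=\sum_{j=1}^K2^{-r_j}\quad\text{and}\quad m\text{ is an integer}.$$

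*In particular, Eq. (1) has a solution without resonant labels if and only if $m$ is an integer and $K=4m$.*

Three consequences follow for non-resonant models.

- One complementary label per instance is possible only when $K=4$.
- An annotator who marks on average a fixed fraction $\theta$ of each instance's irrelevant labels satisfies $\sum_j\sigma(a_j)\sigma(b_j)\equiv\theta\sum_j\sigma(a_j)$. Setting $\beta=0$ forces $\theta=1/2$.
- The case $m=1$ describes classifiers that need no normalizing constant. Hierarchical softmax (Morin & Bengio, 2005) matches every such classifier in the number of sigmoids used for each class.

### 2.4 Linear Relations among Double-Logistic Functions

We next describe the identities themselves. Put $\tau(t)=2\sigma(t)-1=\tanh(t/2)$, so that

$$4\sigma(a)\sigma(b)=1+\tau(a)+\tau(b)+\tau(a)\tau(b). \tag{3}$$

Let $\mathcal R$ be the linear span of constants, single sigmoids of forms, and resonant products $\sigma(a)\sigma(b)$. The *pencil* of a non-resonant pair $(a_j,b_j)$ is the space of forms $P_j=\mathbb Qa_j+\mathbb Qb_j$. Set $\chi_j(\ell)=(-1)^{n+n'}$ if $\ell=na_j+n'b_j$ with $n,n'\in\mathbb Z$, and $\chi_j(\ell)=0$ otherwise. We use $\operatorname{sgn}0=0$.

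**Theorem 2.8 (Characterization of Relations).** *For finitely many non-resonant pairs $(a_j,b_j)$ and reals $\gamma_j$, the following are equivalent.*

*(a) $\sum_j\gamma_j\sigma(a_j)\sigma(b_j)\in\mathcal R$.*

*(b) For every pencil $P$ and every $\ell\in P$, the number*

$$W_\ell(\varphi)=\sum_{j:P_j=P}\gamma_j\,\chi_j(\ell)\operatorname{sgn}\big(\varphi(a_j)\varphi(b_j)\big)$$

*is the same for all non-zero $\mathbb Q$-linear maps $\varphi:P\to\mathbb R$.*

*(c) For every pencil $P$, $\ \sum_{j:P_j=P}\gamma_j\,\tau(a_j)\tau(b_j)\equiv0$.*

Condition (b) is a finite linear system in $\gamma$ with integer coefficients. Indeed, only finitely many sign patterns occur, and within a pencil the $\chi_j$ are periodic functions supported on a common lattice.

**Corollary 2.9 (Budget Formula).** *Every solution of Eq. (1) in non-constant forms satisfies*

$$4m=K+R_+-R_-. \tag{4}$$

A budget $m$ therefore requires at least $|K-4m|$ resonant labels. At the other extreme, the expected count of a generic model determines the whole model.

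**Corollary 2.10 (Identification from Counts).** *Suppose the $K$ pairs $(a_j,b_j)$ are non-resonant, their pencils are distinct, and no two of the $2K$ forms agree up to sign. If any $K$ pairs of forms $(a'_j,b'_j)$ satisfy $\sum_j\sigma(a'_j)\sigma(b'_j)=\sum_j\sigma(a_j)\sigma(b_j)$ on a non-empty open set, then they are the same unordered pairs, up to a permutation of the labels.*

The hypotheses hold for almost all parameters in every dimension. Earlier identification results use the $K$ functions $q_j$, whereas this one uses only their sum.

### 2.5 Guarantees for a Normalized Model

To accommodate budgets, we add an unknown effort factor $\kappa(\mathbf x)>0$ shared by all labels:

$$1-\eta_j(\mathbf x)=\sigma(a_j(\mathbf z)),\qquad e_j(\mathbf x)=\kappa(\mathbf x)\,\sigma(b_j(\mathbf z))\le1. \tag{5}$$

Let $u_j=\sigma(a_j)\sigma(b_j)$ and $U=\sum_ju_j$. A budget $m$ is now the choice $\kappa=m/U$, which is allowed whenever $m\,\sigma(b_j)\le U$ on the support for all $j$. As in conditional likelihood (Andersen, 1970), normalization removes the shared nuisance. With $\Theta$ collecting the coefficients of all forms, we minimize

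$$\widehat{\mathcal L}(\Theta)=-\frac1n\sum_{i=1}^n\sum_{j=1}^K\bar y_{ij}\log\frac{u_j(\mathbf z_i;\Theta)}{U(\mathbf z_i;\Theta)}. \tag{6}$$

**Theorem 2.11 (Identification and Consistency).** *Let the sample be i.i.d. and satisfy Eq. (5) with non-constant forms. Let $Z$ have compact support, and let $\Theta$ range over a compact set containing the truth. Assume*

$$\bigcap_{j=1}^K\{\pm a_j,\ \pm b_j,\ a_j+b_j\}=\emptyset. \tag{7}$$

*Then global minimizers of Eq. (6) converge in probability to the truth, up to swaps within labels.*

*Suppose also that $\mathbb E\sigma(a_j(Z))>\mathbb E\sigma(b_j(Z))$ for all $j$, and name the fitted forms so that $\sigma(\hat a_j)$ has the larger sample mean. Then $\hat\eta_j=1-\sigma(\hat a_j)$ is consistent in $L^\infty$. If the annotator has a budget, so is $\hat e_j=\hat m\,\sigma(\hat b_j)/\hat U$, where $\hat m=n^{-1}\sum_{i,j}\bar y_{ij}$.*

The orientation rule is that of ID-CMLL, applied before multiplication by $\kappa$. The resulting propensities can be inserted into its weighted risk.

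## 3 Worked Examples

This section gives exact calculations. We ran no experiments.

### 3.1 Main Examples

**A non-resonant solution beyond trees.** The leaves $(a,b),(a,-b),(-a,c),(-a,-c)$ of a soft decision tree give $K=4$ and $m=1$. Unions of such trees are not the only solutions. The addition formula for $\tanh$ gives

$$2\tau(a+b)\tau(a-b)=\tau(a+b)\big[\tau(a)-\tau(b)\big]+\tau(a-b)\big[\tau(a)+\tau(b)\big].$$

By Eq. (3), the following eight pairs therefore have budget $2$:

$$(a,\,a+b),\quad(-a,\,b-a),\quad(b,\,-a-b),\quad(b,\,a-b),$$
$$(a+b,\,b-a),\quad(-a-b,\,a-b),\quad(-b,\,a),\quad(-b,\,-a).$$

The first pair has no sibling differing from it in one sign, so this is not a union of trees.

**A resonant solution.** Let $\rho=(\sqrt5-1)/2$ and $f_i=\sigma(t+i\log\rho)$. Then

$$f_0f_1+(1-f_1)(1-f_2)+f_0(1-f_2)\equiv1 .$$

Here $K=3$, $R_+=2$ and $R_-=1$, in agreement with Eq. (4).

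**The ID-CMLL benchmarks.** Table 2 compares the feasible budgets with the average counts reported by Anonymous (2027).

**Table 2:** Reported counts and feasible budgets.

| Datasets | $K$ | Average count | Feasible | Feasible without resonance |
|---|---|---|---|---|
| scene | 6 | 2.96 | 1, 2 | none |
| yeast | 14 | 6.97 | 1, …, 6 | none |
| other nine | 15 | 7.44–7.51 | 1, …, 7 | none |

Every reported average exceeds the largest feasible budget. Thus Assumption 2.1 fails for any generator that has these expected counts at every instance. A generator that truncates the count when few labels are irrelevant need not have an exact budget, and is not covered. The measured accuracy of ID-CMLL is not in question.

### 3.2 Role of the Hypotheses

The quarter law cannot be read off from hard thresholds. For non-parallel $a,b$ and $c=-a-b$, consider $\sigma(a)\sigma(-b)+\sigma(b)\sigma(-c)+\sigma(c)\sigma(-a)$. Its hard-threshold limit equals $1$ almost everywhere, although $K=3$.

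Nor does the law follow from the symmetry $\sigma(-t)=1-\sigma(t)$. With the linear link $(1+t)/2$ and a small constant $\delta$, the pairs $(\delta+a,\delta+b)$, $(\delta-a,\delta-b)$, $(a,-b)$, $(-a,b)$ have budget $1+\delta+\delta^2/2$.

The support condition is needed, since $Z$ could otherwise lie on a level set of $U$. Non-constancy is needed because constant factors give every $m\in(0,K)$.

## 4 Conclusion

We determined which annotation budgets are compatible with label-wise double-logistic models. They are the positive integers below $K/2$, and only $K/4$ is possible without resonance. A shared effort factor removes this obstruction and preserves identification.

Two limitations remain. The results concern exact budgets, and the gap in Corollary 2.5 depends on the distribution. For the non-degenerate subclass, we determined all feasible fractions $m/K$ but not all feasible pairs $(K,m)$.

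## A Related Work

### A.1 Double-Logistic and Self-Normalized Models

Gong et al. (2022) use a logistic posterior and a logistic propensity, and Furmańczyk et al. (2023) prove that their product identifies them up to a swap. Tomo et al. (2026) study the same structure in zero-inflated regression. ID-CMLL applies it to each complementary label. These identification results all concern one product at a time.

Andreas et al. (2015) ask when the normalizer of a log-linear model is constant, and describe the hypersurfaces on which this happens. Sums of sigmoid products can be constant everywhere, which leads to the classification problem studied here. The sufficiency half of Corollary 2.7 is the classical construction of prefix codes. Its necessity half is analogous to the extension of Kraft's inequality beyond trees by McMillan (1956).

### A.2 Identities among Sigmoids

We use one published result.

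**Sussmann's lemma (Sussmann, 1992).** *If $a_1,\dots,a_N$ are non-constant forms, no two equal up to sign, then $1,\tau(a_1),\dots,\tau(a_N)$ are linearly independent.*

Vlačić & Bölcskei (2021) treat compositions, and Nguyen et al. (2026) prove independence statements involving derivatives of sigmoids. Both argue through complex poles. Distinct products can share poles and satisfy non-trivial relations, as Section 3.1 shows.

Our tools are adapted from polyhedral combinatorics. Signed sums of flipped cones are classical (Lawrence, 1991). Localizing relations to intersections of hypersurfaces parallels the theory of toric arrangements (De Concini & Procesi, 2005). No theorem from either area is needed below.

## B Preliminary Lemmas

**Lemma B.1 (Integer Slopes).** *Given finitely many forms $a_i$ on $\mathbb R^d$, there are a linear map $M:\mathbb R^d\to\mathbb R^D$ and forms $\tilde a_i$ with slopes in $\mathbb Z^D$ such that $a_i=\tilde a_i\circ M$. Rational linear relations among the slopes, and among the forms, are unchanged. A polynomial in the $\sigma(a_i)$ vanishes identically if and only if the same polynomial in the $\sigma(\tilde a_i)$ does.*

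*Proof.* The slopes generate a finitely generated torsion-free abelian group, which has a $\mathbb Z$-basis $\mathbf v_1,\dots,\mathbf v_D$. Let $M$ have rows $\mathbf v_l^\top$. Give $\tilde a_i$ the intercept of $a_i$ and, as its slope, the coordinates of the slope of $a_i$ in this basis. The map $M^\top$ is injective on $\mathbb Q^D$, which proves the claim on relations.

Multiplying a polynomial in the $\sigma(\tilde a_i)$ by a power of $\prod_i(1+e^{-\tilde a_i})$ gives a finite sum $\sum_{\xi\in\mathbb Z^D}p_\xi e^{-\xi^\top\zeta}$. Suppose it vanishes at every $\zeta=M\mathbf z$. The vectors $M^\top\xi$ are distinct, and distinct exponentials are linearly independent, so all $p_\xi$ vanish. The converse follows by substitution. ∎

After this reduction, non-resonant slopes are linearly independent over $\mathbb R$. We continue to call the variable $\mathbf z$.

Fix finitely many non-constant forms $a_i=\mathbf w_i^\top\mathbf z+c_i$ with integer slopes, and let $\Omega$ be the set where none vanishes. Put $s(n)=1$ for $n\ge0$ and $s(n)=-1$ for $n<0$. For complex $t$ with $\operatorname{Re}t\ne0$, the geometric series gives the absolutely convergent expansion

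$$\sigma(t)=\sum_{n\in\mathbb Z}(-1)^n\,\frac{s(n)+\operatorname{sgn}\operatorname{Re}t}{2}\,e^{-nt}. \tag{8}$$

For a product $\pi=\prod_i\sigma(a_i)$ over a list of these forms, and for $\xi\in\mathbb Z^D$, define on $\Omega$

$$G_\xi[\pi]=\sum_{\mathbf n:\ \sum_in_i\mathbf w_i=\xi}\ \prod_i(-1)^{n_i}e^{-n_ic_i}\,\frac{s(n_i)+\operatorname{sgn}a_i}{2}. \tag{9}$$

This function depends only on the signs of the forms in $\pi$. For a non-resonant list, the sum has at most one term.

**Lemma B.2 (Coefficient Identities).** *If $\sum_j\gamma_j\pi_j\equiv0$, then $\sum_j\gamma_jG_\xi[\pi_j]=0$ on $\Omega$ for every $\xi$.*

*Proof.* The combination is a rational function of $e^{-z_1},\dots,e^{-z_D}$ that vanishes for real $\mathbf z$. It therefore vanishes at $\mathbf z+\mathrm i\mathbf v$ for all $\mathbf z\in\Omega$ and $\mathbf v\in\mathbb R^D$. By Eq. (8), its value there is the absolutely convergent Fourier series

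$$\sum_\xi\Big(\sum_j\gamma_jG_\xi[\pi_j](\mathbf z)\Big)e^{-\xi^\top\mathbf z}e^{-\mathrm i\xi^\top\mathbf v}.$$

Hence every coefficient is zero. ∎

For a point $\mathbf p$ and a function $F$ on $\Omega$ that depends only on the signs of the forms, define the linear operator

$$(T_{\mathbf p}F)(\mathbf z)=\lim_{\epsilon\downarrow0}F\big(\mathbf p+\epsilon(\mathbf z-\mathbf p)\big),\qquad\mathbf z\in\Omega.$$

It leaves $\operatorname{sgn}a$ unchanged if $a(\mathbf p)=0$, and otherwise replaces it by the constant $\operatorname{sgn}a(\mathbf p)$.

## C Proof of Theorem 2.4 and Corollary 2.5

**Necessity.** Restrict Eq. (1) to a line $\mathbf z=t\mathbf v$, with $\mathbf v$ orthogonal to no slope. Let $I_+$ contain the labels whose two forms both increase, and $I_-$ those whose two forms both decrease. Letting $t\to\pm\infty$ gives $|I_+|=m=|I_-|$. So $m$ is a positive integer and $2m\le K$.

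If $2m=K$, then $\sum_{I_+}(1-q_j)=\sum_{I_-}q_j$ on the line. Let $\lambda>0$ be the smallest absolute slope along it. Reversing $\mathbf v$ if necessary, assume $\lambda$ belongs to a form $a$ of a label in $I_+$. As $t\to\infty$, the left side is at least $1-\sigma(a)\ge ce^{-\lambda t}$ for some $c>0$. The right side is $O(e^{-2\lambda t})$, a contradiction.

**Sufficiency.** Let $t$ be any non-constant form. Choose $\rho>0$ with $\rho+\rho^2+\dots+\rho^{2m}=K-2m$, and put $f_i=\sigma(t+i\log\rho)$. Direct calculation gives

$$f_i-f_k=(1-\rho^{k-i})\,f_i(1-f_k). \tag{10}$$

For $\rho\ne1$, applying this to consecutive indices yields

$$f_{2l}f_{2l+1}=\frac{f_{2l+1}-\rho f_{2l}}{1-\rho},\qquad(1-f_{2l+1})(1-f_{2l+2})=1-\frac{f_{2l+1}-\rho f_{2l+2}}{1-\rho}.$$

The sum of these $2m$ products over $l=0,\dots,m-1$ telescopes. By Eq. (10), it equals

$$m-\frac{\rho}{1-\rho}(f_0-f_{2m})=m-(K-2m)\,f_0(1-f_{2m}).$$

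Adding $K-2m$ labels equal to $f_0(1-f_{2m})$ gives Eq. (1), since $1-\sigma(a)=\sigma(-a)$. For $\rho=1$, the same labels sum to $m\,(f_0+1-f_0)^2=m$.

**Non-degenerate solutions.** Let $u=e^t$, and let $N\ge1$ be an integer. Define

$$\Phi_N(t)=\sigma(t-\log N)\sigma(2t)+N^2\sigma(\log N-t)\sigma(-2t)=\frac{u^2-Nu+N^2}{1+u^2},$$

$$\Psi_N(t)=\sigma(\log N-t)\sigma(2t)+N^2\sigma(t-\log N)\sigma(-2t)=\frac{Nu}{1+u^2}.$$

Each is a sum of $N^2+1$ non-degenerate products. We obtain

$$N\Phi_1+\Psi_N\equiv N,\qquad\Phi_N(t)+\Phi_N(-t)+2N\Psi_1(t)\equiv N^2+1,$$

with $(N+1)^2$ and $2(N+1)^2$ labels, respectively. The corresponding fractions tend to $0$ and $1/2$.

Given a rational $\theta\in(0,1/2)$, take solutions with $m_1/K_1<\theta<m_2/K_2$. Combining copies of them in the ratio $(m_2-\theta K_2):(\theta K_1-m_1)$ gives the fraction $\theta$. ∎

**Corollary 2.5.** Suppose the infimum is zero. Along a subsequence of a minimizing sequence, each fitted sigmoid converges almost surely to a value in $(0,1)$. Each form therefore has a finite limit at $Z$ almost surely.

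The set on which a sequence of forms has a finite limit is an affine subspace. Here it has probability one, so it is $\mathbb R^d$, and the coefficients converge. The limiting forms are non-constant and satisfy Assumption 2.1, contradicting Theorem 2.4. ∎

## D Proof of Theorem 2.6 and Corollary 2.7

By Lemma B.1, we may assume integer slopes. The conclusion then transfers back by composition with $M$.

**Reduction to orthants.** Fix $\xi$, and consider the indices $j$ for which $\xi=\sum_in_{ji}\mathbf w_{ji}$ with integers $n_{ji}$. These integers are unique by non-resonance. Put

$$\nu_j=\sum_in_{ji}c_{ji},\qquad\varepsilon_j=\prod_i(-1)^{n_{ji}}s(n_{ji}),\qquad O_j=\{\mathbf z\in\Omega:\ s(n_{ji})\,a_{ji}(\mathbf z)>0\ \text{for all }i\}.$$

Lemma B.2 gives

$$\sum_\nu e^{-\nu}S_{\xi,\nu}=0\ \text{ on }\Omega,\qquad\text{where }S_{\xi,\nu}=\sum_{j:\ \nu_j=\nu}\gamma_j\varepsilon_j\mathbf 1_{O_j}. \tag{11}$$

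On $O_j$ we have $\xi^\top\mathbf z+\nu_j=\sum_in_{ji}a_{ji}(\mathbf z)\ge0$. Hence $S_{\xi,\nu}$ vanishes wherever $\xi^\top\mathbf z+\nu<0$.

**Each $S_{\xi,\nu}$ vanishes.** Suppose not, and let $\nu$ be largest with $S:=S_{\xi,\nu}\ne0$. For each $j$ occurring in $S$, linear independence of the slopes provides a common zero $\mathbf p_j$ of $a_{j1},\dots,a_{jr_j}$. It satisfies $\xi^\top\mathbf p_j+\nu=0$.

Every $S_{\xi,\nu'}$ with $\nu'<\nu$ therefore vanishes near $\mathbf p_j$. By Eq. (11) and the maximality of $\nu$, so does $S$. Thus $T_{\mathbf p_j}S=0$ for all these $j$. Composing in any fixed order,

$$\prod_j(I-T_{\mathbf p_j})\,S=S. \tag{12}$$

Let $\mathcal A_j$ be the space of functions on $\Omega$ that depend only on the signs of $a_{j1},\dots,a_{jr_j}$. Every $T_{\mathbf p}$ maps $\mathcal A_j$ into itself, and $T_{\mathbf p_j}$ is the identity on $\mathcal A_j$. So the operator in Eq. (12) annihilates each $\mathcal A_j$. Since $S\in\sum_j\mathcal A_j$, we get $S=0$, a contradiction.

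**Changing the temperature.** For $\beta>0$, the forms $\beta a_{ji}$ have the same signs as the $a_{ji}$. Applying Eq. (8) and regrouping by absolute convergence gives, on $\Omega$,

$$\sum_j\gamma_j\prod_i\sigma(\beta a_{ji}(\mathbf z))=\sum_\xi\sum_\nu S_{\xi,\nu}(\mathbf z)\,e^{-\beta(\xi^\top\mathbf z+\nu)}=0 .$$

Continuity extends this to all $\mathbf z$ and to $\beta=0$. ∎

**Corollary 2.7.** Treat $m$ as a multiple of the empty product and set $\beta=0$. This gives $m=\sum_j2^{-r_j}$. Along a ray orthogonal to no slope, each product tends to $0$ or $1$, so $m$ is an integer.

Conversely, sort $r_1\le\dots\le r_K$ and lay intervals of lengths $2^{-r_j}$ end to end in $[0,m)$. Each is a dyadic interval, so they are the leaves of $m$ full binary trees. Assign to the internal nodes forms whose slopes are independent over $\mathbb Q$. At a node with form $a$, branch with probabilities $\sigma(a)$ and $\sigma(-a)$. The leaf probabilities are the required products. ∎

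## E Proof of Theorem 2.8 and Corollaries 2.9–2.10

**(a) ⇒ (b).** Write (a) as a vanishing linear combination of products, and apply Lemma B.1. Fix a pencil $P$, and let $V$ be its common zero set, which has codimension two.

A form with integer slope that vanishes on $V$ is a real combination of a basis of $P$. Comparing slopes shows that the coefficients are rational, so the form lies in $P$. We may thus choose a point of $V$ at which, among the forms present, only those in $P$ vanish. Translate this point to the origin.

Let $\ell\in P$ have slope $\xi$. If $\xi\notin\mathbb Z^D$, then $W_\ell=0$. Otherwise, apply $T_{\mathbf 0}$ to the identity of Lemma B.2. By Eq. (9), a pair with $P_j=P$ and $\ell=na_j+n'b_j$ contributes

$$\tfrac14\gamma_j\,\chi_j(\ell)\,\big(s(n)+\operatorname{sgn}a_j\big)\big(s(n')+\operatorname{sgn}b_j\big).$$

In every other product, the forms vanishing at the origin define at most one hyperplane. Indeed, two such forms either span $P$ or are proportional. That product therefore contributes a constant plus an odd function of $\mathbf z$.

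Taking even parts shows that $\sum_{j:P_j=P}\gamma_j\chi_j(\ell)\operatorname{sgn}(a_jb_j)$ is constant on $\Omega\cap(-\Omega)$.

The $\mathbb Q$-linear maps $\varphi:P\to\mathbb R$ form a real plane, and evaluation at $\mathbf z$ maps $\mathbb R^D$ linearly onto it. So $W_\ell$ has a single value on all open sectors cut out by the lines $\varphi(a_j)=0$ and $\varphi(b_j)=0$. At a non-zero point of one of these lines, each summand is the average of its values on the two adjacent sectors. This proves (b).

**(b) ⇒ (c).** Fix $P$, and let all sums run over $j$ with $P_j=P$. On the plane of maps $\varphi$, define the analytic function

$$Q(\varphi)=\sum_j\gamma_j\,\tau(\varphi(a_j))\,\tau(\varphi(b_j)).$$

Choose $\varphi_0$ that vanishes on none of these forms. Negating a form together with its $\gamma_j$ changes neither $Q$ nor any $W_\ell$. We may therefore assume that all $\varphi_0(a_j)$ and $\varphi_0(b_j)$ are positive.

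For $t>0$ we have $\tau(t)=\sum_{n\in\mathbb Z}(1+\operatorname{sgn}n)(-1)^ne^{-nt}$. Near $\varphi_0$ this gives $Q(\varphi)=\sum_{\ell\in P}C_\ell e^{-\varphi(\ell)}$, where

$$C_\ell=\sum_j\gamma_j\chi_j(\ell)(1+\operatorname{sgn}n_j)(1+\operatorname{sgn}n'_j),\qquad\ell=n_ja_j+n'_jb_j,\quad n_j,n_j'\in\mathbb Q.$$

Let $\ell\ne0$. If $\varphi_0(\ell)\le0$, then each $(n_j,n'_j)$ has a negative entry, and $C_\ell=0$. If $\varphi_0(\ell)>0$, then each has a positive entry, and so

$$(1+\operatorname{sgn}n_j)(1+\operatorname{sgn}n'_j)=2\big(1+\operatorname{sgn}(n_jn'_j)\big).$$

Take $\varphi_1\ne0$ with $\varphi_1(\ell)=0$. Then $(\varphi_1(a_j),\varphi_1(b_j))$ is a non-zero multiple of $(n'_j,-n_j)$. Hence $\operatorname{sgn}(n_jn'_j)=-\operatorname{sgn}(\varphi_1(a_j)\varphi_1(b_j))$, and

$$C_\ell=2\big(W_\ell(\varphi_0)-W_\ell(\varphi_1)\big)=0 .$$

Thus $Q$ is constant near $\varphi_0$, and therefore everywhere. Since $Q(0)=0$, it vanishes. Taking $\varphi$ to be evaluation at $\mathbf z$ gives (c).

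**(c) ⇒ (a).** This follows from Eq. (3). ∎

**Corollary 2.9.** By Eq. (1), the sum over the non-resonant labels lies in $\mathcal R$. By (c) and Eq. (3), it equals $\frac14\sum\big(1+\tau(a_j)+\tau(b_j)\big)$ over those labels. Substitute this into Eq. (1), and average the limits at the two ends of a line orthogonal to no slope.

A non-resonant label contributes $1/4$. A positively resonant label contributes $1/2$, and a negatively resonant one contributes $0$. Hence $m=(K-R_+-R_-)/4+R_+/2$. ∎

**Corollary 2.10.** The equality extends to $\mathbb R^d$ by analyticity. Apply Theorem 2.8 to the non-resonant terms of the difference. Since $\tau(a_j)\tau(b_j)\not\equiv0$, each $P_j$ is the pencil of some primed pair. There are $K$ distinct pencils and $K$ primed pairs. After relabeling, therefore, $P'_j=P_j$ and

$$\tau(a_j)\tau(b_j)\equiv\tau(a'_j)\tau(b'_j).$$

By Lemma B.1, this holds with $a_j,b_j$ as independent real variables. Comparing zero sets gives $a'_j=\alpha a_j$ and $b'_j=\alpha' b_j$, after a possible swap. Letting $b_j\to\infty$ gives $\alpha=\operatorname{sgn}\alpha'$, and symmetrically $\alpha'=\operatorname{sgn}\alpha$. Thus $(a'_j,b'_j)=\epsilon_j(a_j,b_j)$ with $\epsilon_j=\pm1$.

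Eq. (3) now yields $\sum_j(1-\epsilon_j)\big(\tau(a_j)+\tau(b_j)\big)\equiv0$. Sussmann's lemma forces every $\epsilon_j=1$. ∎

## F Proof of Theorem 2.11

**Identification.** Suppose $u'_j/U'=u_j/U$ on an open set for all $j$. By analyticity, $\log u_j-\log u'_j$ is the same function on $\mathbb R^d$ for every $j$. With $H(t)=\log(2\cosh(t/2))$,

$$\log u_j=\tfrac12(a_j+b_j)-H(a_j)-H(b_j).$$

For each class $\{\pm a\}$ of non-constant forms, let $D_j(a)$ count its occurrences in $(a_j,b_j)$, and define $D'_j(a)$ likewise. Differentiate in a direction orthogonal to no non-zero slope. Since the derivative of $H$ is $\tau/2$, Sussmann's lemma shows that $D_j-D'_j$ does not depend on $j$.

A positive entry of this difference would place one class in every label, contrary to Eq. (7). So $D_j\le D'_j$. The total of $D_j$ is two and that of $D'_j$ is at most two, hence $D_j=D'_j$.

After swaps, $a'_j=\pm a_j$ and $b'_j=\pm b_j$. The common function $\log u_j-\log u'_j$ then belongs to $\{0,a_j,b_j,a_j+b_j\}$ for every $j$, so it is zero by Eq. (7). In each label, either no sign changes, or both change and $a_j+b_j=0$. The latter case is a swap.

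**Consistency.** Let $\mathcal L=\mathbb E\widehat{\mathcal L}$ and $\mathbf p_\Theta=(u_j/U)_{j}$. Since $\mathbb E[\bar y_j\mid X]=\kappa(X)\,u_j(Z;\Theta^*)$,

$$\mathcal L(\Theta)-\mathcal L(\Theta^*)=\mathbb E\Big[\kappa(X)\,U(Z;\Theta^*)\ \mathrm{KL}\big(\mathbf p_{\Theta^*}(Z)\,\|\,\mathbf p_\Theta(Z)\big)\Big].$$

The weight $\kappa U$ lies in $(0,K]$. By continuity and identification, the difference vanishes only at swaps of $\Theta^*$. By compactness, it is bounded away from zero outside any neighborhood of those swaps.

The loss is bounded and uniformly Lipschitz in $\Theta$ on the compact domains. Hence $\sup_\Theta|\widehat{\mathcal L}-\mathcal L|\to0$ in probability, and the minimizers converge as claimed.

**Orientation and propensities.** Up to swaps, the fitted sigmoids converge uniformly on the support. Their sample means therefore converge to $\mathbb E\sigma(a_j(Z))$ and $\mathbb E\sigma(b_j(Z))$. The strict inequality makes the orientation correct with probability tending to one, which gives the claim for $\hat\eta_j$.

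Under a budget, $\kappa=m/U$ almost surely and $\hat m\to m$ in probability. Since $U$ is bounded away from zero on the compact support, $\hat e_j\to e_j$ in $L^\infty$ in probability. ∎
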